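# An elementary proof of Berry-Esséen bounds for the kernel density estimator under a φ-mixing sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the kernel estimator $f_n(x)$ of a bounded density, computed from an identically distributed, not necessarily stationary, φ-mixing sample. Suppose that the kernel is a bounded probability density, $\sum_r r\varphi(r)<\infty$, $h_n\to0$ and $\liminf nh_n\operatorname{Var}f_n(x)>0$. We show by a short Lindeberg argument that the standardized estimator has the Berry-Esséen bound $O((nh_n)^{-1/4})$. The argument uses Taylor's formula and one covariance inequality, whose proof is included. Under the conditions $\varphi(n)=O(n^{-18/5})$ and $h_n^{-1/2}\le cn^{8/69}$ of Yang and Hu, the bound is $O(n^{-53/276})$, which implies their bound $O(n^{-1/6}\cdot\log n\cdot\log\log n)$.

**MSC:** 62G07; 60F05

**Keywords:** kernel density estimation; Berry-Esséen bound; φ-mixing sequence; Lindeberg method

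## 1 Introduction

Confidence statements based on a kernel density estimator usually rest on a normal approximation, so one would like to know its accuracy when the observations are dependent. The dependence considered here is φ-mixing. For a sequence $\{X_n\}_{n\ge1}$, write $\mathcal F_k^l=\sigma(X_i,k\le i\le l)$ and
$$
\varphi(r)=\sup\bigl\{|P(B|A)-P(B)|:\ k\ge1,\ A\in\mathcal F_1^k,\ P(A)>0,\ B\in\mathcal F_{k+r}^\infty\bigr\},\quad r\ge1.
$$
The sequence is called φ-mixing when $\varphi(r)\to0$; see Billingsley [1] for background.

Yang and Hu [2, Theorem 3.1] obtained the Berry-Esséen bound $O(n^{-1/6}\cdot\log n\cdot\log\log n)$ for the standardized estimator. They assumed $\varphi(n)=O(n^{-18/5})$, bandwidths $h_n\to0$ with $h_n^{-1/2}\le cn^{8/69}$, and a nondegenerate variance. Their proof divides the sample into big and small blocks. It then uses a covariance inequality, a Rosenthal-type inequality, an exponential inequality, a decoupling inequality for characteristic functions, Esséen's smoothing inequality and the Berry-Esséen theorem for independent variables.

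We know of no other proof of their theorem, and the closest general results do not give it directly. Rio [3] obtained the rate $n^{-1/2}$ when $\sum r\varphi(r)<\infty$, but for a fixed bounded stationary sequence. Dedecker *et al.* [4, Corollary 4.3] treated nonstationary sequences with $\sum r\rho(r)<\infty$, a condition which the usual inequality $\rho\le2\varphi^{1/2}$ does not supply here. Williams and Hafouta [5, Theorem 1] required a sufficiently large mixing exponent and bounded third moments, whereas normalized kernel weights have third moments of order $h_n^{-1/2}$. The Wasserstein bound of Hafouta and Leppänen [6, Theorem 7], applied to kernel weights, contains the term $n^{-1/2}h_n^{-3/2}$, which equals $n^{-7/46}$ at $h_n=n^{-16/69}$.

In this paper we prove the theorem of Yang and Hu without blocks, keeping only the covariance inequality from their six tools. The summands are replaced by normal variables one at a time. For a bounded density and a nondegenerate variance, this gives the bound $O((nh_n)^{-1/4})$ whenever $\sum r\varphi(r)<\infty$ and $h_n\to0$. Section 2 contains the assumptions and three short lemmas. Section 3 proves the theorem and deduces the second theorem of [2].

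The method is Lindeberg's [7], in the form given by Rio [8] for mixing sequences. From Rio we take the telescoping expansion and the use of normal variables whose variances are the increments of the variance of the sum. The smoothing effect of the normal variables already inserted is also a standard device; see [3, 4]. Coulon-Prieur and Doukhan [9], Bardet *et al.* [10], El Machkouri [11] and Neumann [12] developed Lindeberg arguments for kernel estimators and triangular arrays under other dependence conditions. Two observations make the method short in the present setting. First, working with tail sums gives every error term a factor $h_n$ (Lemma 2.2). Second, nonnegativity of the kernel makes all variance increments positive and comparable, without stationarity or joint densities (Lemma 2.3).

Throughout, $x$ is fixed, $\|\cdot\|$ is the supremum norm, $\Phi$ is the standard normal distribution function and $\varphi(0)=1$. The letters $c,C$ stand for positive constants that may change from line to line. They do not depend on $n$, on summation indices, or on the variables $m$ and $t$ below.

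## 2 Some assumptions and lemmas

For bandwidths $0<h=h_n\to0$, put
$$
K_i=K\Bigl(\frac{x-X_i}{h}\Bigr),\qquad f_n(x)=\frac1{nh}\sum_{i=1}^nK_i,\qquad \sigma_n^2=nh\operatorname{Var}f_n(x).
$$

$(A_1)$ The $X_i$ have a common bounded density $f$, and $K$ is a bounded probability density.

This is weaker than the assumptions of [2], where $K$ also satisfies moment conditions and $|f^{(s)}|\le\alpha$ for some $s\ge2$. Indeed, such a density is bounded. On each unit interval it is within $\alpha$ of a polynomial of degree less than $s$ whose $L^1$ norm there is at most $1+\alpha$, and all norms on these polynomials are equivalent.

From $(A_1)$ we have
$$
0\le K_i\le C,\qquad EK_i=h\int K(u)f(x-hu)\,du\le Ch. \tag{2.1}
$$

The next assumption, also made in [2], is needed only for Theorem 3.2.

$(A_2)$ For $k<j$, the pair $(X_k,X_j)$ has a density $f_{k,j}$ with $|f_{k,j}(y,z)-f(y)f(z)|\le M_0$, where $M_0$ does not depend on $k,j,y,z$.

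We begin with a classical inequality (see [1]).

**Lemma 2.1** *Let $r\ge0$. If $\xi$ is integrable and $\mathcal F_1^k$-measurable, and $\eta$ is bounded and $\mathcal F_{k+r}^\infty$-measurable, then*
$$
|\operatorname{Cov}(\xi,\eta)|\le2\varphi(r)\|\eta\|E|\xi|.
$$

*Proof* Let $A\in\mathcal F_1^k$ with $P(A)>0$. The measures $P(\cdot|A)$ and $P$ differ by at most $\varphi(r)$ on each event of $\mathcal F_{k+r}^\infty$, so $|E(\eta|A)-E\eta|\le2\varphi(r)\|\eta\|$. Since $A$ is arbitrary, $|E(\eta|\mathcal F_1^k)-E\eta|\le2\varphi(r)\|\eta\|$ a.s. Finally, $\operatorname{Cov}(\xi,\eta)=E[\xi(E(\eta|\mathcal F_1^k)-E\eta)]$. □

The second lemma says that adding one summand has, up to third order, the same effect as adding an independent one.

**Lemma 2.2** *Suppose that $\sum r\varphi(r)<\infty$. For $1\le j\le n$, let $Y_j$ be a function of $X_j$ with $EY_j=0$ and $|Y_j|\le a$. Put*
$$
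T_k=Y_k+\dots+Y_n,\qquad T_{n+1}=0,\qquad d_k=ET_k^2-ET_{k+1}^2.
$$
*Then, for $1\le k\le n$ and $g\in C^3(\mathbb R)$ with bounded third derivative,*
$$
\Bigl|Eg(T_k)-Eg(T_{k+1})-\frac{d_k}2Eg''(T_{k+1})\Bigr|\le C\|g'''\|a^2E|Y_k|,
$$
*where $C$ depends only on $\varphi(\cdot)$.*

*Proof* We may assume $\|g'''\|\le1$. Fix $k$ and write $\mu_j=Eg''(T_{j+1})$. Let $D_l$ be $g''(T_l)-g''(T_{l+1})$ minus its mean. For $k\le j\le n$,
$$
g''(T_{j+1})=\mu_j+\sum_{l=j+1}^nD_l,\qquad |D_l|\le2a,\qquad|\mu_j-\mu_k|\le(j-k)a.
$$
Taylor's formula for $g'$ at $T_{j+1}$ therefore gives
$$
g'(T_j)-g'(T_{j+1})=\mu_kY_j+\sum_{l=j+1}^nY_jD_l+R_j. \tag{2.2}
$$
Here $R_j$ is the Taylor remainder plus $(\mu_j-\mu_k)Y_j$. It is $\mathcal F_j^\infty$-measurable, and $|R_j|\le(j-k+1)a^2$.

Since $Y_k$ and $D_l$ are both centered,
$$
E(Y_kY_jD_l)=\operatorname{Cov}(Y_k,Y_jD_l)=\operatorname{Cov}(Y_kY_j,D_l).
$$
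So Lemma 2.1 can be applied at the larger of the gaps $j-k$ and $l-j$. Applying it also to $\operatorname{Cov}(Y_k,R_j)$, we get
$$
\begin{aligned}
|E(Y_kY_jD_l)|&\le4\varphi(\max\{j-k,l-j\})\,a^2E|Y_k|,\\
|E(Y_kR_j)|&\le2(j-k+1)\varphi(j-k)\,a^2E|Y_k|.
\end{aligned}
$$
At most $2r$ pairs $(j,l)$ have larger gap $r$, so all these bounds add up to at most $Ca^2E|Y_k|$.

Now multiply (2.2) by $Y_k$, take expectations and sum over $i\le j\le n$, where $i=k$ or $i=k+1$. The left side telescopes and $E[Y_kg'(0)]=0$. Hence
$$
\bigl|E[Y_kg'(T_i)]-\mu_kE(Y_kT_i)\bigr|\le Ca^2E|Y_k|,\qquad i=k,k+1. \tag{2.3}
$$
By the trapezoidal rule,
$$
\Bigl|g(T_k)-g(T_{k+1})-\frac{Y_k}2\bigl(g'(T_k)+g'(T_{k+1})\bigr)\Bigr|\le\frac{|Y_k|^3}{12}\le a^2|Y_k|.
$$
Taking expectations and using (2.3) proves the lemma, because $E(Y_kT_k)+E(Y_kT_{k+1})=d_k$. □

To use the $d_k$ as variances, we must know that they are positive. Define the following quantities, which depend on $n$:
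$$
\gamma_{kj}=\frac{\operatorname{Cov}(K_k,K_j)}h,\qquad\gamma=\frac{\operatorname{Var}K_1}h,\qquad v_k=\gamma+2\sum_{j=k+1}^n\gamma_{kj}.
$$
Then $\sigma_n^2=n^{-1}\sum_{k=1}^nv_k$.

**Lemma 2.3** *Suppose that $(A_1)$ holds, $\sum\varphi(r)<\infty$, $h_n\to0$ and $\liminf\sigma_n^2>0$. Then $c\le v_k\le C$ for all large $n$ and all $1\le k\le n$.*

*Proof* Lemma 2.1 and (2.1) give $|\gamma_{kj}|\le C\varphi(j-k)$ for $j\ge k$. Thus $v_k\le C$ and, for every integer $m\ge1$,
$$
2\sum_{k+m<j\le n}|\gamma_{kj}|\le\tau(m):=C\sum_{r>m}\varphi(r). \tag{2.4}
$$
The Cauchy-Schwarz inequality gives $\gamma_{kj}\le\gamma$. Since $K\ge0$, we also have $\gamma_{kj}\ge-(EK_1)^2/h\ge-Ch$. Using these two bounds for $j\le k+m$, we obtain
$$
\gamma-Cmh-\tau(m)\le v_k\le(2m+1)\gamma+\tau(m). \tag{2.5}
$$
The upper bound also holds for the average $\sigma_n^2$. Fixing $m$ with $\tau(m)<\liminf\sigma_n^2$, we conclude that $\liminf\gamma>0$. In the lower bound, let $n\to\infty$ and then $m\to\infty$. This gives $\liminf_n\min_kv_k\ge\liminf_n\gamma>0$. □

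## 3 Main results

**Theorem 3.1** *Suppose that $(A_1)$ holds, $\sum r\varphi(r)<\infty$, $0<h_n\to0$ and $\liminf nh_n\operatorname{Var}f_n(x)>0$. Then*
$$
\sup_t\Bigl|P\Bigl(\frac{f_n(x)-Ef_n(x)}{\sqrt{\operatorname{Var}f_n(x)}}\le t\Bigr)-\Phi(t)\Bigr|=O\bigl((nh_n)^{-1/4}\bigr). \tag{3.1}
$$
*In particular, this applies when $\varphi(n)=O(n^{-18/5})$. If also $h_n^{-1/2}\le cn^{8/69}$, the bound is $O(n^{-53/276})$, and hence $O(n^{-1/6}\cdot\log n\cdot\log\log n)$.*

*Proof* Take $n$ so large that $h\le1$ and the bounds of Lemma 2.3 hold. Put
$$
\varepsilon=(nh)^{-1/4},\qquad Y_k=\frac{K_k-EK_k}{\sigma_n\sqrt{nh}}.
$$
In the notation of Lemma 2.2, $T_1$ is the standardized estimator in (3.1), and $d_k=v_k/(n\sigma_n^2)$. Thus $\sum d_k=1$ and $c/n\le d_k\le C/n$. Let $N_1,\dots,N_n$ be independent centered normal variables with variances $d_1,\dots,d_n$, independent of the sample. Their sum $N$ is standard normal.

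By (2.1), we can take $a=C\varepsilon^2$, and $E|Y_k|\le Ch\varepsilon^2$. Since $h\varepsilon^4=1/n$ and $n^{-1/2}\le\varepsilon^2$,
$$
a^2E|Y_k|+E|N_k|^3\le C\varepsilon^2/n. \tag{3.2}
$$

Fix a $C^3$ function $G:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For real $t$, set
$$
g(y)=G\Bigl(\frac{y-t}\varepsilon\Bigr),\qquad g_k(y)=Eg(y+N_1+\dots+N_{k-1}),\quad1\le k\le n+1.
$$
By independence, $Eg_{k+1}(T_{k+1})=Eg_k(T_{k+1}+N_k)$, and Taylor's formula gives
$$
\Bigl|Eg_{k+1}(T_{k+1})-Eg_k(T_{k+1})-\frac{d_k}2Eg_k''(T_{k+1})\Bigr|\le\|g_k'''\|E|N_k|^3.
$$
Lemma 2.2 expands $Eg_k(T_k)$ with the same two main terms. Subtract the expansions and sum over $k$. As $g_1=g$ and $g_{n+1}(0)=Eg(N)$, (3.2) yields
$$
|Eg(T_1)-Eg(N)|\le\sum_{k=1}^n|Eg_k(T_k)-Eg_{k+1}(T_{k+1})|\le\frac{C\varepsilon^2}n\sum_{k=1}^n\|g_k'''\|. \tag{3.3}
$$

We have $\|g_k'''\|\le\|g'''\|\le C\varepsilon^{-3}$. For $k\ge2$, $g_k$ is the convolution of $g$ with a normal density of variance at least $c(k-1)/n$. Differentiating that density instead, and using $0\le g\le1$, gives $\|g_k'''\|\le C((k-1)/n)^{-3/2}$. Therefore
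$$
\sum_{k=1}^n\|g_k'''\|\le C\Bigl(\varepsilon^{-3}+n\int_0^\infty\min\{\varepsilon^{-3},u^{-3/2}\}\,du\Bigr)=C\Bigl(\varepsilon^{-3}+\frac{3n}\varepsilon\Bigr)\le\frac{Cn}\varepsilon,
$$
where the last step uses $\varepsilon^{-2}\le n$. So the right side of (3.3) is at most $C\varepsilon$, uniformly in $t$.

Since $g$ lies between the indicators of $(-\infty,t]$ and $(-\infty,t+\varepsilon]$, for every $t$ we have
$$
P(T_1\le t)\le\Phi(t+\varepsilon)+C\varepsilon,\qquad P(T_1\le t+\varepsilon)\ge\Phi(t)-C\varepsilon.
$$
As $\Phi$ is Lipschitz, (3.1) follows. Finally, $h_n^{-1/2}\le cn^{8/69}$ gives $\varepsilon\le Cn^{-1/4+4/69}=Cn^{-53/276}$, and $53/276>1/6$. □

**Theorem 3.2** *Suppose that $(A_1)$ and $(A_2)$ hold, $\int|u|K(u)\,du<\infty$, $f$ is Lipschitz with $f(x)>0$, $\varphi(n)=O(n^{-18/5})$ and $0<h_n\to0$. Put $\sigma^2(x)=f(x)\int K^2(u)\,du$. Then, for every $\delta\in(0,1)$,*
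$$
\sup_t\Bigl|P\Bigl(\frac{\sqrt{nh_n}(f_n(x)-Ef_n(x))}{\sigma(x)}\le t\Bigr)-\Phi(t)\Bigr|=O\bigl((nh_n)^{-1/4}\bigr)+O\bigl(h_n^\delta\bigr)+O\bigl(h_n^{13(1-\delta)/5}\bigr). \tag{3.4}
$$

*Proof* As in [2], we compare the two normalizations. The Lipschitz condition and (2.1) give
$$
|\gamma-\sigma^2(x)|\le\int K^2(u)|f(x-hu)-f(x)|\,du+\frac{(EK_1)^2}h\le Ch.
$$
By $(A_2)$ and a change of variables, $|\gamma_{kj}|\le M_0h$ for $j>k$. Together with (2.4), this gives $|\sigma_n^2-\gamma|\le2M_0mh+Cm^{-13/5}$. Choosing $m=\lceil h^{\delta-1}\rceil$, we obtain
$$
|\sigma_n^2-\sigma^2(x)|\le C\bigl(h^\delta+h^{13(1-\delta)/5}\bigr). \tag{3.5}
$$
In particular, $\sigma_n^2\to\sigma^2(x)>0$, so Theorem 3.1 applies. With $\lambda=\sigma(x)/\sigma_n$, the probability in (3.4) equals $\Phi(\lambda t)+O((nh)^{-1/4})$, uniformly in $t$. For large $n$,
$$
|\Phi(\lambda t)-\Phi(t)|\le|\log\lambda|\sup_u|u\Phi'(u)|\le C|\sigma_n^2-\sigma^2(x)|,
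$$
and (3.5) completes the proof. □

**Remark 3.1** Theorems 3.1 and 3.2 contain the theorems with the same numbers in Yang and Hu [2], whose kernels have a finite first moment. The bound (3.1) is $O(n^{-1/6})$ as soon as $h_n\ge cn^{-1/3}$, while [2] requires $h_n\ge cn^{-16/69}$. For example, the undersmoothing bandwidth $h_n=n^{-1/4}$ is now allowed and gives $O(n^{-3/16})$. We do not claim that (3.1) is optimal: for an independent sample, the classical Berry-Esséen theorem gives $O((nh_n)^{-1/2})$.
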